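# Minimax Mutual Information Estimation: A Multiscale Copula Entropy Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax rate for estimating mutual information from $n$ samples in $\mathbb R^d$, when the copula density is $s$-Hölder and may vanish, and the marginals are arbitrary continuous distributions. For every $s>0$ and $d\ge2$, the optimal root mean square error is of order
$$n^{-\frac{s}{s+d}}(\log n)^{-\frac{s+2d}{s+d}}+n^{-1/2},$$
and a function of the ranks attains it. We prove that this is also the minimax rate for the differential entropy of a Hölder density on $[0,1]^d$, for every $d\ge1$. For that problem, the known bounds differed by a power of $\log n$ when $s\le2$, and the best known estimator did not extend to $s>2$. Our estimator (i) computes a cross-entropy against a data-dependent envelope of the density, and (ii) estimates the remaining Kullback–Leibler divergence by a polynomial whose factors are evaluated at different resolutions.

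## 1 Introduction

Feature selection, structure learning and independent component analysis all call for estimates of mutual information. Since this quantity is a functional of the copula, its estimation should require assumptions on the copula only. It should also be possible when the copula density vanishes, as it does whenever some combinations of values cannot occur. We ask how accurate an estimator can be under these two requirements.

The question is open even for known marginals, where it amounts to estimating a differential entropy. If the density is bounded away from zero, entropy is a smooth integral functional, and the benchmark rate is $n^{-4s/(4s+d)}+n^{-1/2}$ (Birgé and Massart, 1995). Berrett et al. (2019) obtain efficient estimators when the derivatives of the density are controlled relative to its value. Without such conditions, Han et al. (2020) established the rate $(n\log n)^{-s/(s+d)}+n^{-1/2}$ for smoothness $s\le2$ measured in $L_p$, $2\le p<\infty$. They build on the polynomial approximation method of Lepski et al. (1999), Jiao et al. (2015) and Wu and Yang (2016).

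That result leaves two gaps. Its lower bound does not cover Hölder balls ($p=\infty$), for which Jiao et al. (2018) proved a lower bound whose first term is smaller by the factor $(\log n)^{2d/(s+d)}$. Its upper bound relies on non-negative kernels, which cannot exploit smoothness beyond $s=2$. The power of $n$ is not the obstacle, since the cross-entropy of a covering-based density estimate (Yang and Barron, 1999) already has bias $O(n^{-s/(s+d)})$. The problem is the exact order, which to our knowledge was unknown for every $s<d$.

Less is known when the marginals are unknown. Pál et al. (2010) bound the error of a rank-based estimator of Rényi mutual information for Lipschitz copula densities, without a matching lower bound. Lu and Liu (2015) study a kernel plug-in estimator in two dimensions. Ding and Li (2013) show that the minimax risk can be infinite when copula densities are allowed to be arbitrarily large.

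We settle both the entropy problem and the mutual information problem over Hölder balls, for all $s$ and $d$. The lower bound of Jiao et al. (2018) turns out to be the true rate. In particular, the $(n\log n)^{-s/(s+d)}$ upper bound can be improved even for $s\le2$. Not knowing the marginals costs only a constant factor.

Section 2 fixes notation, and Section 3 states the main theorems. Section 4 builds the estimator, and Section 5 draws some consequences. All proofs are in the appendix.

## 2 Background

Let $\Omega=[0,1]^d$. For a density $f$ on $\Omega$, we write $\Lambda(f)=\int f\log f$ for its negative entropy. For non-negative functions $F,G$ and $t\ge0$ we set
$$H^2(F,G)=\int_\Omega(\sqrt F-\sqrt G)^2,\qquad \psi(t)=t\log t-t+1 .$$

**Definition 2.1.** Let $s>0$ and $\ell=\lceil s\rceil-1$. The **Hölder ball** $\mathcal H(s,B)$ consists of the probability densities on $\Omega$ whose partial derivatives of orders $0,\dots,\ell$ are bounded by $B$, and whose partial derivatives of order $\ell$ are $(s-\ell)$-Hölder with constant $B$.

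We impose no positive lower bound and no boundary condition.

Let $X\in\mathbb R^d$ have continuous marginals. Applying to each coordinate its own cdf gives a vector $U$ with uniform marginals. Its density $c$ is the **copula density** of $X$. We write $c_A$ for the marginal of $c$ on a set $A$ of coordinates.

**Proposition 2.1.** *Let $c$ be bounded. The total correlation $KL(P_X\|\bigotimes_jP_{X_j})$ equals $\Lambda(c)$. For complementary non-empty sets of coordinates $A,A'$,*
$$I(X_A;X_{A'})=\Lambda(c)-\Lambda(c_A)-\Lambda(c_{A'}).$$

This holds because $X_j$ and $U_j$ determine each other almost surely. See Calsaverini and Vicente (2009), and Kom Samo (2021, Section 2) for the block form.

Our lower bound uses the following classical fact. It is the dual form of the statement that the best degree-$K$ uniform approximation of $\theta\log\theta$ on $[0,1]$ has error of order $K^{-2}$ (Timan, 1963; Jiao et al., 2015; Wu and Yang, 2016).

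**Proposition 2.2.** *There is $a_0>0$ such that, for every $K\ge1$, some probability measures $\nu_0,\nu_1$ on $[0,1]$ have the same first $K$ moments and satisfy $\int\theta\log\theta\,d(\nu_1-\nu_0)\ge a_0K^{-2}$.*

Throughout, $L=\log n$ and $n$ is sufficiently large. The letter $C$ denotes constants that may change from line to line. They depend only on $s,d,B$ and on the exponent $\gamma$ of Section 4.

## 3 Minimax Mutual Information Estimation

### 3.1 Motivation and Roadmap

For any function $G$ that is bounded above and away from zero,
$$\Lambda(f)=\int f\log G+1-\int G+\int G\,\psi(f/G).\tag{1}$$
The first term is an expectation, which is easy to estimate. The last is a Kullback–Leibler divergence, and it carries all the difficulty.

We divide $\Omega$ into cells of side $h\asymp(L/n)^{1/(s+d)}$. A pilot sample provides a function $G$ such that $f\le CG$ and $\int(f-G)^2/G\le Ch^s$. Replacing $\psi$ by a polynomial of degree $K\asymp L$ then changes (1) by only $Ch^s/L^2$, which is the rate we are after. Two obstacles remain.

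First, estimating the polynomial at resolution $h$ leaves a smoothing bias of order $h^s$, while using a much finer resolution in all $K$ factors inflates the variance. We therefore expand each factor over dyadic scales, and keep the products whose scales sum to $O(K)$. Truncated multiresolution expansions were used for fixed powers of a density by Kerkyacharian and Picard (1996) and Tchetgen et al. (2008). Here the power grows with $n$.

Second, a fixed high-order kernel carries noise from places where $f$ is large to places where it nearly vanishes. We adapt the kernels to the pilot, so that their noise at each point is controlled by $G$ at that point.

### 3.2 The Exact Rate

Define
$$r_n=n^{-\frac{s}{s+d}}(\log n)^{-\frac{s+2d}{s+d}}+n^{-1/2}.$$
In both theorems the infimum is over all estimators based on $n$ i.i.d. observations, and the implied constants depend only on $s,d,B$.

**Theorem 3.1.** *For every $s>0$ and $d\ge1$ there is $B_0$ such that, for $B\ge B_0$,*
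$$\inf_{\hat\Lambda}\sup_{f\in\mathcal H(s,B)}\Big(E\big[\hat\Lambda-\Lambda(f)\big]^2\Big)^{1/2}\asymp r_n .$$

**Theorem 3.2.** *Let $s>0$, $d\ge2$ and $B\ge B_0$. Let $\mathcal M$ be the set of distributions on $\mathbb R^d$ with continuous marginals and copula density in $\mathcal H(s,B)$. Let $I(P)$ be either the total correlation or the mutual information between two fixed complementary blocks of coordinates. Then*
$$\inf_{\hat I}\sup_{P\in\mathcal M}\Big(E\big[\hat I-I(P)\big]^2\Big)^{1/2}\asymp r_n .$$
*The upper bound is attained by a function of the coordinatewise ranks. The lower bound holds even if the marginals are known to be uniform.*

Appendix A.8 proves the upper bounds, which hold for every $B\ge1$. Appendix A.9 proves the lower bounds, where $B\ge B_0$ ensures that the ball contains densities that vanish on a cube.

## 4 Estimation

Let
$$h=\big\lceil (n/L)^{1/(s+d)}\big\rceil^{-1},\qquad \varepsilon=\frac{L}{nh^d}.$$
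Then $h^s\le\varepsilon\le Ch^s$ and $r_n\asymp\varepsilon L^{-2}+n^{-1/2}$. We partition $\Omega$ into $h^{-d}$ cells $z+h\Omega$.

To accommodate unknown marginals later, we let the data come from a density $f^*$ that is only close to some $f\in\mathcal H(s,B)$. On a given cell we write
$$F(x)=f(z+hx)/\varepsilon,\qquad F^*(x)=f^*(z+hx)/\varepsilon,\qquad x\in\Omega .$$
Fix $0<\gamma\le s/(s+d)$. We call $f^*$ **$\gamma$-close** if $f^*\le2B$ and, for some $f\in\mathcal H(s,B)$, every cell satisfies $H^2(F^*,F)\le n^{-\gamma}$. We assume this in Sections 4.1–4.3. Note that $F,F^*\le n$.

Let $\mathcal P$ be the space of polynomials of degree at most $\ell$, and let $D=\dim\mathcal P$. By Taylor's theorem, every dyadic cube $Q\subseteq\Omega$ of side $2^{-j}$ satisfies
$$\min_{p\in\mathcal P}\sup_Q|F-p|\le C2^{-js}.\tag{2}$$

We work with three independent Poisson samples of intensity $nf^*$, and remove this convenience in Appendix A.8. Restricted to a cell and rescaled, each is a Poisson process on $\Omega$ with intensity $LF^*$.

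### 4.1 The Pilot

**Lemma 4.1.** *From the points of the first sample in a cell, one can select $q$ from a fixed finite subset of $\mathcal P$, with $q\ge1$ on $\Omega$, such that with probability at least $1-n^{-3}$,*
$$H(F,q)+H(F^*,q)\le C_0 .$$

The proof, in Appendix A.1, uses pairwise robust tests in the manner of Le Cam and Birgé (see Birgé, 2007).

### 4.2 Choice of Kernels and Envelope

**Lemma 4.2.** *Let $q\in\mathcal P$ satisfy $q\ge1$ on $\Omega$, let $Q\subseteq\Omega$ be a cube, and let $t>0$. There are $p_1,\dots,p_D\in\mathcal P$ and functions $\kappa_1,\dots,\kappa_D$ vanishing outside $Q$ such that:*

1. *$|\kappa_i|\le1$ and $\int\kappa_i^2q\le t$;*
2. *$p=\sum_ip_i\,t^{-1}\int\kappa_ip$ for every $p\in\mathcal P$;*
3. *$\int_Qp_i^2/(q+|p_i|)\le4t$.*

The proof, in Appendix A.2, is the determinant argument behind Auerbach bases and barycentric spanners (Awerbuch and Kleinberg, 2008).

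Fix an integer $M$. For $0\le j\le M$, apply Lemma 4.2 to each dyadic cube $Q$ of side $2^{-j}$, with $t=t_j:=2^{-j(d+s/2)}$. Call the results $p_{Q,i}$ and $\kappa_{Q,i}$. With $Q_j(x)$ the cube of side $2^{-j}$ containing $x$, define
$$\Pi_jF(x)=\sum_{i=1}^Dp_{Q_j(x),i}(x)\,t_j^{-1}\int\kappa_{Q_j(x),i}F,\tag{3}$$
$$e(x)=\max\Big\{1,\ \max_{j\le M,\,i\le D}|p_{Q_j(x),i}(x)|\Big\},\qquad g=q+e,\qquad\rho=e/g\le1 .$$
We call $g$ the **envelope**. It depends on the data only through $q$.

**Lemma 4.3.** *We have $\int g\rho^2\le C$. If $H(F,q)\le C_0$, then*
$$|F-g|\le C_1e,\qquad|F-\Pi_jF|\le C_12^{-js/2}e\quad(0\le j\le M).$$
*The constants do not depend on $M$.*

Appendix A.3 contains the proof.

### 4.3 Multiscale Estimation

We now estimate $R(F)=\int g\,\psi(F/g)$. By Lemma 4.3, $F/g$ takes values in $[0,b]$, where $b=2+C_1$.

**Lemma 4.4.** *For every even $K\ge4$ there are coefficients $a_2,\dots,a_K$ with $|a_m|\le C3^K$ such that*
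$$\Big|\psi(t)-\sum_{m=2}^Ka_m(t-1)^m\Big|\le\frac{C(t-1)^2}{K^2},\qquad0\le t\le b .$$

Take $K\le L$, and split the second sample at random into $K$ independent Poisson samples of equal intensity. Define $\hat\Pi_j^{(k)}$ by replacing each integral $\int\kappa F$ in (3) by $(K/L)\sum_y\kappa(y)$, where $y$ ranges over the rescaled points of the $k$-th piece. Set
$$\hat u_0^{(k)}=\hat\Pi_0^{(k)}/g-1,\qquad\hat u_j^{(k)}=\big(\hat\Pi_j^{(k)}-\hat\Pi_{j-1}^{(k)}\big)/g\quad(1\le j\le M),$$
$$Z=\sum_{m=2}^Ka_m\sum_{\substack{j_1,\dots,j_m\ge0\\ j_1+\dots+j_m\le M}}\ \int_\Omega g\prod_{k=1}^m\hat u^{(k)}_{j_k}.$$

**Proposition 4.1.** *There are an integer $C_2$ and a constant $C_3>1$, depending only on $s,d,B$, with the following property. Let $M=C_2K$, fix $q$ with $H(F,q)\le C_0$, and suppose that the second sample has rescaled intensity $LF$. Then*
$$|EZ-R(F)|\le CK^{-2},\qquad EZ^2\le C_3^K .$$

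We take $M=C_2K$, where $K$ is the largest even integer with $K\le L$ and $C_3^K\le n^{\gamma/8}$. Thus $K\asymp L$. Let $\bar Z_z$ be the statistic $Z$ of cell $z$, clipped to $[-n^{\gamma/4},n^{\gamma/4}]$. Define $G$ on each cell by $G(z+hx)=\varepsilon g(x)$. Following (1), our estimator $\hat\Lambda$ is the projection onto $[0,\log2B]$ of
$$\frac1n\sum_{y\in\text{third sample}}\log G(y)+1-\int G+\frac Ln\sum_z\bar Z_z .\tag{4}$$

**Theorem 4.1.** *For every $\gamma$-close density $f^*$, we have $E[\hat\Lambda-\Lambda(f^*)]^2\le Cr_n^2$.*

Lemma 4.4, Proposition 4.1 and Theorem 4.1 are proved in Appendices A.4, A.5 and A.6.

### 4.4 Handling Unknown Marginals

Let $d\ge2$ and $s\le d$; larger $s$ will reduce to $s=d$. Put $J=\lceil n^{1/2}\rceil$ if $s<d$, and $J=\lceil n^{2/5}\rceil$ if $s=d$.

Set aside a reference sample of size $n$. Cut each axis into $J$ bins, at the reference order statistics of ranks $\lfloor in/J\rfloor$, $0<i<J$. Map each further observation $X$ to a point $V\in\Omega$ as follows: if $X_j$ is in bin $i$, draw $V_j$ uniformly from $((i-1)/J,i/J)$. Given the reference sample, the resulting points are i.i.d. with some density $f^*$.

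**Proposition 4.2.** *There is $\gamma=\gamma(s,d)>0$ such that, for every $P\in\mathcal M$, with probability at least $1-n^{-2}$ the density $f^*$ is $\gamma$-close and $|\Lambda(f^*)-\Lambda(c)|\le\varepsilon L^{-2}$.*

Appendix A.7 contains the proof. The density $f^*$ is discontinuous, and the whole sample may well distinguish it from $c$. Theorem 4.1 only needs that the points in a single cell cannot.

### 4.5 Properties

**Rank invariance:** The mutual information estimator only compares values within a coordinate. Increasing transformations of the coordinates leave it unchanged.

**Derandomization:** By Jensen's inequality, averaging over the internal randomness does not increase the risk. This yields a deterministic function of the ranks.

**Tuning:** The estimator uses $s$ and $B$. We have not optimized its constants, and we make no claim about small samples.

## 5 Applications

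### 5.1 The Effective Sample Size Exceeds $n\log n$

For discrete entropy and for $L_p$ smoothness, optimal estimators replace $n$ by $n\log n$ in the bias term. Over Hölder balls, the first term of $r_n$ equals $\big(n(\log n)^{1+2d/s}\big)^{-s/(s+d)}$. The number of samples needed for accuracy $\eta\to0$ is therefore of order
$$\frac{\eta^{-(1+d/s)}}{(\log(1/\eta))^{1+2d/s}}+\eta^{-2}.$$

### 5.2 Root-$n$ Estimation is Possible Exactly When $s\ge d$

By Theorem 3.2, mutual information can be estimated with mean square error $O(1/n)$, uniformly over $\mathcal M$, if and only if $s\ge d$. For two scalar variables, a copula density with Lipschitz gradient suffices. If the density is only Lipschitz, the optimal error is $n^{-1/3}(\log n)^{-5/3}$.

## 6 Conclusion

We have found the minimax rates for differential entropy and mutual information over Hölder balls, for every smoothness and dimension, with no lower bound on the density. The two rates coincide, and ranks suffice for mutual information. Our results do not cover adaptation to unknown $s$, or the exact rate for $L_p$ smoothness with $p<\infty$ and $s>2$.

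## A Proofs

We use two pairs of elementary inequalities. Let $|\kappa|\le1$ and $H=H(F,q)$, for any non-negative $F,q$. Since $F-q=(\sqrt F-\sqrt q)^2+2\sqrt q(\sqrt F-\sqrt q)$ and $F\le2q+2(\sqrt F-\sqrt q)^2$,
$$\Big|\int\kappa(F-q)\Big|\le H^2+2H\Big(\int\kappa^2q\Big)^{1/2},\qquad\int\kappa^2F\le2\int\kappa^2q+2H^2.\tag{5}$$

Next, $y|\log y|\le|y-1|(1+\log_+y)$ for $y\ge0$, and $\psi(y^2)$ has derivative $4y\log y$. Hence, for $0\le y,y'\le n$,
$$y|\log y|\le CL|y-1|,\qquad|\psi(y^2)-\psi(y'^2)|\le CL\,|y-y'|\big(|y-1|+|y'-1|\big).\tag{6}$$

### A.1 Proof of Lemma 4.1

Let $\mathcal Q$ be the set of $q\in\mathcal P$ with integer coefficients and $1\le q\le2n$ on $\Omega$. Norms on $\mathcal P$ are equivalent, so $|\mathcal Q|\le(Cn)^D$. Take the polynomial in (2) for $j=0$, round its coefficients, and add a large enough integer constant. This gives $q_0\in\mathcal Q$ with $|F-q_0|\le C$. Since $(\sqrt F-\sqrt{q_0})^2\le|F-q_0|$ and $H(F^*,F)\le1$, we get $H(F^*,q_0)\le C$.

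For $q,q'\in\mathcal Q$, put
$$\kappa=\frac{q'-q}{q'+q},\qquad\Delta(q,q')=\int\kappa\,(q'-q).$$
Then $|\kappa|\le1$, $\int\kappa^2q\le\Delta$ and $H^2(q,q')\le\Delta$. Let $S(\kappa)=L^{-1}\sum_y\kappa(y)$, summed over the rescaled points. Say that $q$ *beats* $q'$ if $|S(\kappa)-\int\kappa q|<\Delta/2$. Two candidates cannot beat each other.

For a constant $\Delta_0$ chosen below, select the first $q\in\mathcal Q$ that beats every $q'$ with $\Delta(q,q')\ge\Delta_0$. If there is none, select $q=1$.

Suppose that $\Delta=\Delta(q_0,q')\ge\Delta_0$. If $\Delta_0$ is large, (5) gives $|\int\kappa(F^*-q_0)|\le\Delta/4$ and $\int\kappa^2F^*\le3\Delta$. By Bernstein's inequality for Poisson sums, $q_0$ fails to beat $q'$ with probability at most
$$2\exp\Big(-\frac{(L\Delta/4)^2}{6L\Delta+L\Delta/6}\Big)\le2n^{-\Delta_0/100}.$$
Choose $\Delta_0$ so that the union bound over $\mathcal Q$ is at most $n^{-3}$. Outside this event $q_0$ qualifies, and every qualifying $q$ has $\Delta(q,q_0)<\Delta_0$. The triangle inequality for $H$ completes the proof. ∎

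### A.2 Proof of Lemma 4.2

Let $\mathcal K$ be the set of measurable $\kappa$ that vanish outside $Q$ and satisfy property 1. Each defines a functional $\lambda_\kappa(p)=t^{-1}\int\kappa p$ on $\mathcal P$. These functionals form a bounded set. They span the dual of $\mathcal P$, because $\mathcal K$ contains a positive multiple of $p\mathbf 1_Q$ for every $p\in\mathcal P$.

Choose $\kappa_1,\dots,\kappa_D\in\mathcal K$ so that $|\det(\lambda_{\kappa_1},\dots,\lambda_{\kappa_D})|$ is at least half its supremum. Let $p_1,\dots,p_D$ be the dual basis. Properties 1 and 2 hold by construction. Replacing $\kappa_i$ by $\kappa\in\mathcal K$ multiplies the determinant by $\lambda_\kappa(p_i)$, so $|\int\kappa p_i|\le2t$.

Let $W=\int_Qp_i^2/(q+|p_i|)$, and suppose that $W>t$. Then
$$\kappa=\sqrt{t/W}\,\frac{p_i\mathbf 1_Q}{q+|p_i|}$$
belongs to $\mathcal K$. Hence $\sqrt{tW}=\int\kappa p_i\le2t$, which gives $W\le4t$. ∎

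### A.3 Proof of Lemma 4.3

Bound the maximum in the definition of $e$ by a sum, and use property 3:
$$\int g\rho^2=\int\frac{e^2}{q+e}\le1+\sum_{j\ge0}2^{jd}\cdot4Dt_j=1+4D\sum_{j\ge0}2^{-js/2}\le C .$$

On a dyadic cube of side $2^{-j}$, use (2) to write $F=p+r$ with $|r|\le C2^{-js}$. Property 2 gives $F-\Pi_jF=r-\Pi_jr$. Since $|\kappa_{Q,i}|\le1$,
$$|F-\Pi_jF|\le C2^{-js}\big(1+De\,2^{-jd}/t_j\big)\le C2^{-js/2}e .$$

Finally, $F-g=(F-\Pi_0F)+\Pi_0(F-q)-e$. As $t_0=1$, inequality (5) bounds the middle term by $De(C_0^2+2C_0)$. ∎

### A.4 Proof of Lemma 4.4

Let $k=K/2$. The Jackson kernel defines a polynomial $S$ of degree $K-2$ through
$$S(b\sin^2\theta)=\Big(\frac{\sin k\theta}{k\sin\theta}\Big)^4 .$$
It satisfies $S(0)=1$, and $0\le S(y)\le\min\{1,b^2k^{-4}y^{-2}\}$ on $[0,b]$. Put
$$P(t)=\int_1^t(t-y)\frac{1-S(y)}{y}\,dy .$$
This is a polynomial of degree less than $K$, with $P(1)=P'(1)=0$. Since $\psi(t)=\int_1^t(t-y)y^{-1}dy$,
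$$\psi(t)-P(t)=\int_1^t(t-y)\frac{S(y)}y\,dy\ \ge0.$$
For $t\ge1/2$, this is at most $4b^2k^{-4}(t-1)^2$. For $t<1/2$, it is at most $\int_0^1S\le2bk^{-2}\le8bk^{-2}(t-1)^2$.

In particular, $|P(1+u)|\le C$ for $u\in[-1,1]$. Bernstein's growth inequality for polynomials then gives $|P(1+u)|\le C(1+\sqrt2)^K$ on the complex unit circle. Cauchy's formula bounds the coefficients $a_m$ of $P(1+u)$ by the same quantity. ∎

### A.5 Proof of Proposition 4.1

**Bias.** Let $u=F/g-1$. Let $u_j=E\hat u_j^{(k)}$ for $j\le M$, and let $u_{M+1}=(F-\Pi_MF)/g$. Then $u=\sum_{j=0}^{M+1}u_j$, and Lemma 4.3 gives
$$|u|\le C\rho,\qquad|u_j|\le C\rho\,2^{-js/2}.$$
The $K$ pieces are independent, so $E\prod_k\hat u_{j_k}^{(k)}=\prod_ku_{j_k}$.

In the expansion of $u^m$, the tuples omitted by $Z$ are those with $j_1+\dots+j_m>M$. For $m\ge2$, their total absolute value is at most
$$(C\rho)^m\,2^{-sM/4}\Big(\sum_{j\ge0}2^{-js/4}\Big)^m\le C^m\rho^2\,2^{-sM/4}.$$
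Lemma 4.4 and $\int g\rho^2\le C$ now yield
$$|EZ-R(F)|\le CK^{-2}+C^K2^{-sM/4}.$$
The constants do not depend on $M$ or $K$. Taking $M=C_2K$ with $C_2$ large makes the last term at most $2^{-K}$.

**Second moment.** By (5), $\int\kappa_{Q,i}^2F\le2+2C_0^2$. Each empirical integral $(K/L)\sum_y\kappa_{Q,i}(y)$ therefore has variance $(K/L)\int\kappa_{Q,i}^2F\le C$. Writing $\|\cdot\|$ for the root mean square, we obtain
$$\|\hat u_j^{(k)}(x)\|\le C\rho(x)/t_j .$$
For a retained tuple, $\prod_kt_{j_k}\ge t_M$. By independence, its product has norm at most $C^m\rho(x)^2/t_M$. There are $\binom{M+m}m\le2^{M+m}$ such tuples. Minkowski's inequality gives
$$\|Z\|\le\sum_{m=2}^K|a_m|\,2^{M+m}C^m\,t_M^{-1}\int g\rho^2\le C^K,$$
because $M=C_2K$. ∎

### A.6 Proof of Theorem 4.1

Both $\hat\Lambda$ and $\Lambda(f^*)$ lie in $[0,\log2B]$, and there are at most $n$ cells. The event that Lemma 4.1 fails in some cell thus contributes at most $Cn^{-2}$ to the risk. We condition on a first sample outside this event.

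Since $(\sqrt g-\sqrt q)^2\le e^2/g$, every cell satisfies
$$H(F,g)+H(F^*,g)\le C.\tag{7}$$
The final projection can only reduce the error. By (1), the error of (4) is
$$\Big[\frac1n\sum_y\log G(y)-\int f^*\log G\Big]+\frac Ln\sum_z\big[\bar Z_z-R_z(F^*_z)\big],$$
where the subscript $z$ indicates the cell.

**The linear term.** It has mean zero and variance $n^{-1}\int f^*\log^2G$. We have $f^*/G\le n$, so (6) and (7) give
$$\int f^*\log^2\frac{f^*}G\le CL^2\int(\sqrt{f^*}-\sqrt G)^2\le CL^2\varepsilon\le C .$$
Also $\int f^*\log^2f^*\le C$, because $f^*\le2B$. The variance is therefore at most $C/n$.

**Bias in one cell.** Write $E^*$ and $E$ for expectations under the intensities $LF^*$ and $LF$. The two Poisson laws have Hellinger affinity $\exp(-LH^2(F^*,F)/2)$. Their total variation distance is therefore at most $\sqrt L\,n^{-\gamma/2}$, and
$$|E^*\bar Z-E\bar Z|\le2\sqrt L\,n^{-\gamma/4}.$$
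By Proposition 4.1 and the choice of $K$,
$$|E\bar Z-EZ|\le n^{-\gamma/4}EZ^2\le n^{-\gamma/8},\qquad|EZ-R(F)|\le CL^{-2}.$$
By (6), (7) and the Cauchy–Schwarz inequality,
$$|R(F)-R(F^*)|\le CL\,H(F,F^*)\big[H(F,g)+H(F^*,g)\big]\le CLn^{-\gamma/2}.$$
Together these give $|E^*\bar Z-R(F^*)|\le CL^{-2}$.

**Summing over cells.** The total bias is at most $(L/n)h^{-d}\cdot CL^{-2}=C\varepsilon L^{-2}$. The $\bar Z_z$ are independent, so the variance of the second term is at most
$$(L/n)^2h^{-d}n^{\gamma/2}=\varepsilon Ln^{\gamma/2}/n\le C/n,$$
where we used $\gamma\le s/(s+d)$. ∎

### A.7 Proof of Proposition 4.2

**The transformed density.** On the copula scale, the cut points of axis $j$ are uniform order statistics $\tau_{j,i}$. Put $\tau_{j,0}=0$ and $\tau_{j,J}=1$. These points divide $\Omega$ into boxes, one for each cube of the regular grid of side $1/J$. Let $\bar c$ denote the average of $c$ over a box. On the corresponding grid cube,
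$$f^*(v)=\bar c\prod_jw_j(v_j),$$
where $w_j=J(\tau_{j,i}-\tau_{j,i-1})$ on the $i$-th grid interval. Since $c$ has uniform marginals, $w_j$ is the $j$-th marginal of $f^*$.

A difference $\tau_{j,i}-\tau_{j,i'}$ with $i>i'$ has the law of the $k$-th of $n$ uniform order statistics, where $k=(i-i')n/J+O(1)$. By Bernstein's inequality, it is within $C(\sqrt{kL}+L)/n$ of $k/n$, except with probability $n^{-4}$. So, with probability at least $1-n^{-2}$, all $i,j$ satisfy
$$|w_j-1|\le C\sqrt{LJ/n},\qquad|\tau_{j,i}-i/J|\le C\sqrt{L/n}.$$
We work on this event, on which $f^*\le2B$.

Let $\delta=C(1/J+\sqrt{L/n})$, with $C$ so large that the union of any box and its grid cube has sup-norm diameter at most $\delta$. Define
$$\omega(v)=\sup\big\{(\sqrt{c(u)}-\sqrt{c(v)})^2:\ u\in\Omega,\ \|u-v\|_\infty\le\delta\big\}.$$
We claim that, for some $0<\gamma\le s/(s+d)$, every cell of side $h$ satisfies
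$$\frac{LJ}n+h^{-d}\int_{\text{cell}}\omega\ \le\ \varepsilon n^{-2\gamma}.\tag{8}$$

**Proof of (8) for $s<d$.** Here $LJ/n\le CLn^{-1/2}$ and $\omega\le C\delta^{\min(s,1)}\le C(L/n)^{\min(s,1)/2}$. Since $s<d$ and $d\ge2$, we have $\min(s,1)/2>s/(s+d)$. The claim follows.

**Proof of (8) for $s=d$.** Now $\nabla c$ is bounded and Lipschitz. We use a boundary version of the inequality of Glaeser (1963). Let $\phi\ge0$ be a function on $[0,1]$ such that $|\phi'|\le A$ and $\phi'$ is $A$-Lipschitz. Let $\sigma(t)=\min(t,1-t)$. A downhill step of length $\sigma(t)|\phi'(t)|/A$ stays in $[0,1]$, and Taylor's formula gives
$$0\le\phi(t)-\sigma(t)\phi'(t)^2/(2A).$$
Apply this to $\phi+\eta$, integrate the resulting bound on $(\sqrt{\phi+\eta})'$, and let $\eta\downarrow0$. For $|t-t'|\le\delta$ we obtain
$$|\sqrt{\phi(t')}-\sqrt{\phi(t)}|\le C\Big|\int_t^{t'}\sigma^{-1/2}\Big|\le\frac{C\delta}{\sqrt{\sigma(t)+\delta}} .$$
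Changing one coordinate at a time gives $\omega(v)\le C\delta^2\sum_j(\sigma(v_j)+\delta)^{-1}$. The average of $\omega$ over a cell is thus at most $CL\delta^2/h$.

Since $\delta\le Cn^{-2/5}$ and $h^{-1}\le Cn^{1/4}$, this average is at most $CLn^{-11/20}$. Also $LJ/n\le CLn^{-3/5}$, while $\varepsilon\ge n^{-1/2}$. The claim follows.

**Closeness.** By continuity, $\bar c$ is a value of $c$ in its box. Hence
$$(\sqrt{f^*(v)}-\sqrt{c(v)})^2\le CLJ/n+2\omega(v).$$
Averaging over a cell, dividing by $\varepsilon$ and using (8) shows that $f^*$ is $\gamma$-close, with $f=c$.

**Entropy.** View $\bar c$ as a function that is constant on each box. Then
$$\Lambda(f^*)=\int c\log\bar c+\sum_j\int w_j\log w_j ,\qquad 0\le\int w_j\log w_j\le\int(w_j-1)^2\le\frac{CLJ}n .$$
On each box, the constant $a=\bar c$ minimizes $\int[c\log(c/a)-c+a]$. Compare it with $a=\bar c+1/n$, and apply (6) with $y'=1$:
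$$0\le\Lambda(c)-\int c\log\bar c\le\int a\,\psi(c/a)\le CL\int(\sqrt c-\sqrt a)^2\le CL\Big(\int\omega+\frac1n\Big).$$
By (8), $|\Lambda(f^*)-\Lambda(c)|\le CL(\varepsilon n^{-2\gamma}+1/n)\le\varepsilon L^{-2}$. ∎

### A.8 Proof of the Upper Bounds in Theorems 3.1 and 3.2

Multiplying $n$ by a constant changes $r_n$ by at most a constant factor, so we may use $7n$ observations. From $6n$ of them, we obtain the three Poisson samples by drawing $N\sim\mathrm{Poisson}(3n)$ and allocating the first $N$ points at random. If $N>6n$, we return $0$. This event has probability at most $e^{-n}$, and the target is bounded. Theorem 4.1 with $f^*=f$ now gives the upper bound in Theorem 3.1.

For the total correlation with $s\le d$, use the remaining $n$ observations as the reference sample. On the event of Proposition 4.2, apply Theorem 4.1 conditionally to the transformed points. The complementary event contributes at most $Cn^{-2}$ to the risk. For $s>d$, use $\mathcal H(s,B)\subseteq\mathcal H(d,CB)$, and note that $r_n\asymp n^{-1/2}$ for all $s\ge d$.

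For two blocks, estimate the three terms of Proposition 2.1 separately. Each marginal $c_A$ is an $s$-Hölder copula density in a smaller dimension, where the rate is no larger. If $|A|=1$, then $\Lambda(c_A)=0$. ∎

### A.9 Proof of the Lower Bounds in Theorems 3.1 and 3.2

We use random bumps with moment-matched heights, as do Han et al. (2020) and Jiao et al. (2018). The additional task is to restore uniform marginals without revealing the heights.

**Construction.** Let $\varphi$ be a smooth density on $\mathbb R$ supported in $[1/2,1]$. For a function $r$ on $\Omega$ with marginals $r_j$, and for $d\ge2$, put
$$Tr(u)=\sum_jr_j(u_j)\prod_{i\ne j}\varphi(u_i)-(d-1)\Big(\int r\Big)\prod_i\varphi(u_i).$$
Then $Tr$ has the same one-dimensional marginals as $r$. For $d=1$, put $Tr=\varphi\int r$. In both cases $\int Tr=\int r$, the function $Tr$ vanishes on $[0,1/2]^d$, and $T$ is bounded in Hölder norm.

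Take a smooth $r$ with $0\le r\le1$, equal to $1$ on $[0,a]^d$ and to $0$ outside $[0,2a]^d$. Fix $a\le1/4$ so small that $|Tr|\le1/2$. Then $c_0=1-r+Tr$ is a smooth density. It vanishes on $[0,a]^d$ and is at least $1/2$ outside $[0,1/2]^d$.

Let $\beta$ be a smooth density supported in the interior of $\Omega$. For each of the $\asymp h^{-d}$ cells contained in $[0,a]^d$, let $\beta_z(u)=h^s\beta((u-z)/h)$. For heights $\theta_z\in[0,1]$, define
$$c_\theta=c_0+\sum_z\theta_z(\beta_z-T\beta_z).$$
The formula for $T$ gives $\sum_z|T\beta_z|\le Ch^s$ and $\int|T\beta_z|\le Ch^{s+d}$. Hence $c_\theta$ is a density for large $n$, and a copula density if $d\ge2$. The bumps have disjoint supports, so $c_\theta\in\mathcal H(s,B_0)$ for some $B_0=B_0(s,d)$.

Under prior $i\in\{0,1\}$, draw the $\theta_z$ independently from the measure $\nu_i$ of Proposition 2.2. We take $K=\lceil C_4L\rceil$, with $C_4$ chosen below.

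**The priors cannot be distinguished.** Write
$$c_\theta=\Big(c_0-\sum_z|T\beta_z|\Big)+\sum_z\Big(|T\beta_z|+\theta_z(\beta_z-T\beta_z)\Big).$$
All components of this mixture are non-negative. Component $z$ is affine in $\theta_z$, and its mass $\int|T\beta_z|\le CL/n$ does not depend on $\theta$.

Reveal which component produced each observation. These labels have the same law under both priors. Let $N_z$ be the number of observations with label $z$. Given the labels, the likelihood is a fixed factor times a product over $z$ of polynomials in $\theta_z$ of degree at most $N_z$. Its two prior averages therefore agree whenever $\max_zN_z\le K$.

Each $N_z$ is binomial with mean at most $CL$. For $C_4$ large, Chernoff's bound and a union bound give $P(\max_zN_z>K)\le1/n$. The two laws of the sample are thus within $1/n$ in total variation.

**The functionals are separated.** On $[0,a]^d$ we have $c_\theta=\sum_z\theta_z\beta_z$. On the rest of $[0,1/2]^d$ we have $c_\theta=c_0$. Elsewhere, we expand $t\log t$ around $c_0\ge1/2$. Uniformly in $\theta$, this gives
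$$\Lambda(c_\theta)=\text{const}+\sum_z\big(h^{s+d}\theta_z\log\theta_z+\lambda_z\theta_z\big)+O(h^{2s}),\qquad|\lambda_z|\le CLh^{s+d}.\tag{9}$$

Every proper block marginal of $c_0$ is at least $1/4$. The same Taylor expansion shows that $\Lambda((c_\theta)_A)$ is affine in $\theta$ up to $O(h^{2s})$, with coefficients $O(h^{s+d})$. So the block mutual information also has the form (9).

The priors have equal first moments. The means of the sum in (9) under the two priors therefore differ by some $\Gamma\ge h^s/(CL^2)$. Its standard deviation is at most $CLh^{s+d/2}=o(\Gamma)$, and $h^{2s}=o(\Gamma)$.

Suppose that an estimator had root mean square error at most $\Gamma/16$ for every $\theta$. Thresholding it midway between the two centers would test the priors with total error at most $1/8+o(1)$. This contradicts the total variation bound. The minimax error is thus at least $h^s/(CL^2)$, which is of the order of the first term of $r_n$.

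**The parametric term.** Let $\chi(u)=\prod_j(2u_j-1)$ and $c_t=1+t\chi$, for $t\in[1/4,1/2]$. Enlarging $B_0$ if necessary, these densities lie in $\mathcal H(s,B_0)$. When $d\ge2$ all their proper marginals are uniform, so each of our functionals equals $\Lambda(c_t)$.

The derivative $\frac d{dt}\Lambda(c_t)=\int\chi\log(1+t\chi)$ is at least $\frac16\int\chi^2>0$. Moreover, $KL(c_t\|c_{t'})\le2(t-t')^2$. Le Cam's two-point method with $|t-t'|=1/(4\sqrt n)$ gives a lower bound of order $n^{-1/2}$. The larger of the two lower bounds is of order $r_n$. ∎
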